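# Reserving for the Prophet: Near-Optimal Constant Regret for Online Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vera and Banerjee showed that Online Allocation with finitely many types admits regret independent of the horizon and the budgets. For Online Packing with $d$ resources and multinomial arrivals, their bound is $O(r_{\max}d\kappa^2\sum_j 1/p_j)$, where $p_j$ is the probability of type $j$ and $\kappa$ measures the sensitivity of the offline LP. We give a policy with regret $O\big(r_{\max}\,\kappa\,p_{\min}^{-1}\min\{d,\log^4 (2n)\}\big)$ for $n$ types. More generally, if type $j$ has $K_j$ options and arrivals are independent, the regret is at most $r_{\max}\,\kappa\max_j K_j/p_j$ times a polylogarithm of the total number of options. A lower bound shows that this is optimal, jointly in all the parameters, up to the polylogarithm. The change of policy is necessary: on instances where our regret is $O(n\log^4 n)$, the Fluid Bayes Selector loses $\Omega(n^2)$.

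> *"Plans are worthless, but planning is everything."* — Dwight D. Eisenhower

## 1. Introduction

An airline sells thousands of products, and a retailer ships to thousands of postal codes. Both must commit inventory to each request before seeing the next. The cost of this uncertainty is the *regret*, the additive loss against a prophet who sees all requests in advance.

Vera and Banerjee [14] proved that the regret stays bounded as the horizon grows. For Online Packing with multinomial arrivals, their main theorem states that the Fluid Bayes Selector satisfies

$$
\mathbb E[\mathrm{Reg}]\le 103\,d\,r_{\max}\,\kappa^2\sum_{j=1}^n\frac1{p_j}. \tag{1}
$$

With $n$ equally likely types this is of order $dn^2$, even for the best-conditioned matrices. In a large system, the size of the constant decides whether the guarantee says anything. This leads to our question: *how large must constant regret be?*

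We answer it up to logarithmic factors. The factor $d$, one factor $\kappa$ and the sum over types can all be removed from (1), and what remains is necessary.

### 1.1 Our Contributions

1. *Technical:* We prove a *stabilization* result for LPs with random demand. With $t$ arrivals to go, the prophet can be made to keep every decision variable within $\eta$ of a fixed value, with constant probability, at an expected cost of $\tilde O(r_{\max}\kappa t/\eta)$. The dimension enters only through logarithms.
2. *Methodological:* We propose the *Reservation Selector*. Each time the remaining horizon halves, it sets the quotas that the prophet would find least costly in expectation.
3. *Algorithmic:* We bound its regret for Online Allocation, which includes packing and matching, and prove a nearly matching lower bound for all policies.

**Organization of the paper:** Section 2 gives the model and Section 3 the policy. Section 4 proves the stabilization result. Sections 5 and 6 prove the two halves of the following statement.

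**Theorem 1 (Informal).** *For Online Allocation with independent arrivals, the best possible worst-case regret is $r_{\max}\,\kappa\max_jK_j/p_j$, up to a polylogarithm of the total number of options.*

### 1.2 Related Work

**Constant Regret:** Arlotto and Gurvich [1] obtained bounded regret for the multi-secretary problem. Bumpensanti and Wang [6] and Vera and Banerjee [14] did so for many resources. Later work studies the geometry of such policies [13], reduces the number of LP solves [10], and removes both the LP and the knowledge of the distribution [11]. The emphasis there is on independence from the horizon. We know of no earlier multi-resource guarantee with near-optimal dependence on the remaining parameters.

**Lower Bounds:** An example of Kleinberg [1, Lemma 1] gives regret $\Omega(1/p_{\min})$ with one resource, and our lower bound extends it. A construction of Zhang, reported in [11, Section 3.2], gives regret exponential in $d$. This is consistent with our results, since $\kappa$ can be exponential in $d$.

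**Many Types:** For continuous or clustered types, the results of [4, 9, 15] give rates in the horizon under regularity conditions on the distribution. We assume only that rewards are bounded.

**Simulating the Prophet:** Minimizing the expected compensation for a single action is proposed in the appendix of [14] and developed in [4]. Related policies appear in [2], and re-solved stochastic programs appear in [7]. Our policy applies this principle to a batch of actions, and our accounting is the compensated coupling of [14].

**Condition Numbers and Discrepancy:** Our $\kappa$ is a form of circuit imbalance [8]. The passage from minors to singular values in Lemma 3 follows an idea of Matoušek, Nikolov and Talwar [12].

## 2. Problem Setting and Overview of Results

As in [14], the index $t=T,\dots,1$ is the time to go. The letters $c,C$ denote positive universal constants, which may change between lines. Inequalities, maxima $\vee$ and positive parts of vectors are coordinatewise. The nuclear norm $\|\cdot\|_*$ is the sum of the singular values. We use the Efron–Stein, McDiarmid and Gaussian Poincaré inequalities in their standard forms [5].

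### 2.1 The Online Allocation Problem

There are $d\ge1$ resources with budgets $B\in\mathbb R^d_{\ge0}$, and $n$ types. Type $j$ has a set $I_j$ of $K_j$ options, one of which is rejection. The sets $I_j$ are disjoint, and $N=\sum_jK_j\ge2$. Option $i$ earns $r_i\in[0,r_{\max}]$ and consumes $A_i\in\mathbb R^d_{\ge0}$. Both are zero for a rejection. Each arrival must be given an option at once, within the budgets.

In **Online Packing**, every $K_j=2$. In **Online Matching**, every option other than rejection uses one unit of one resource, so $K_j$ is the degree of type $j$ plus one.

### 2.2 Arrival Processes

The types $\theta^T,\dots,\theta^1$ are independent, with known distributions satisfying $\mathbb P[\theta^t=j]\ge p_j>0$. Arrivals are *multinomial* if equality always holds. The vector $Z(t)$ counts the last $t$ arrivals by type, and $p_{\min}=\min_jp_j$.

### 2.3 The Offline Benchmark

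Let $Q$ be the $n\times N$ matrix with $(Qx)_j=\sum_{i\in I_j}x_i$. For $b,z\ge0$, define

$$
f(b,z)=\max\{r'x:\ Ax\le b,\ Qx=z,\ x\ge0\}.
$$

The regret $\mathrm{Reg}$ is $f(B,Z(T))$ minus the reward of the online policy. Our upper bounds therefore also hold against the integer hindsight optimum. Our lower bounds are proved against the integer optimum.

In all proofs we normalize $r_{\max}=1$. Extra demand can be rejected, and removing a unit of demand loses at most one. Hence

$$
0\le f(b,z+ae_j)-f(b,z)\le a\qquad(a\ge0). \tag{2}
$$

**Definition 1 (Sensitivity).** Take a nonsingular square submatrix $M$ of $\binom{A}{Q}$. Keep the columns of $M^{-1}$ that correspond to rows of $Q$, and pad with zeros to obtain an $N\times n$ matrix. These matrices, and the zero matrix, are called *basic*. Let $\kappa$ be the largest absolute entry of a basic matrix, and put

$$
D=\kappa\max_j\frac{K_j}{p_j}.
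$$

Thus $\kappa$ is the largest rate at which a basic variable responds to demand. We have $\kappa\ge1$, and $N\le D$ because $\sum_jp_j\le1$.

If $\binom AQ$ is totally unimodular, then $\kappa=1$. This covers Online Matching, and Online Packing with totally unimodular $A$. For every packing problem, $\kappa$ is at most the Lipschitz constant used in (1); see Appendix A.1.

### 2.4 Overview of our Approach

The analysis in [14] relies on the offline solution being predictable. This may require $t\gtrsim D^2$, and during the last $D^2$ periods the prophet can disagree with us often.

We show that these disagreements are cheap. To follow our quotas for half of the remaining horizon, the prophet needs only to hold each variable within $\eta\approx\kappa t/D$ of a fixed value. By stabilization this costs $\tilde O(\kappa t/\eta)=\tilde O(D)$, whatever the value of $t$. Only $O(\log N)$ halvings of the horizon need this estimate.

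## 3. Compensated Coupling and the Reservation Selector

### 3.1 The Policy

Fix a time $t$ and a budget $b$. Write $m=\mathbb E[Z(t)]$, so that $m\ge tp$ and $\sum_jm_j=t$. Put $\delta=m-tp/4$.

**Definition 2 (Reservation and Compensation).** A *reservation* is a vector in
$$W=\{w\ge0: Aw\le b,\ Qw=\delta\}.$$
Its *compensation* at $z\in\mathbb R^n$ is

$$
h(w,z)=f(b,z\vee\delta)-r'w-f\big(b-Aw,(z-\delta)^+\big).
$$

The set $W$ is compact, and it is nonempty because rejection is free. The number $h(w,z)\ge0$ is the loss caused by adding the constraint $x\ge w$ to the LP defining $f(b,z\vee\delta)$. By (2), $h(w,\cdot)$ is 1-Lipschitz for $\|\cdot\|_1$.

> **Algorithm 1: Reservation Selector**
>
> Start with $t=T$ and $b=B$. While $t\ge1$, run the following epoch.
> 1. Choose $w\in W$ minimizing $\mathbb E[h(w,Z(t))]$.
> 2. For each of the next $\lceil t/2\rceil$ arrivals, use any option $i$ of its type that has been used fewer than $\lfloor w_i\rfloor$ times in this epoch. If there is none, the arrival *overflows* and is rejected.
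> 3. Update $b$ and set $t\leftarrow\lfloor t/2\rfloor$.

The policy is feasible because $A\ge0$ and $Aw\le b$. Step 1 is a two-stage stochastic LP, and it does not require knowing $\kappa$. Define

$$
H(t)=\sup_{b\ge0}\min_{w\in W}\mathbb E[h(w,Z(t))],\qquad
e(t)=\sum_j\min\Big\{\sqrt{m_j},\ \frac{m_j}{tp_j},\ \frac{m_j^2}{(tp_j)^3}\Big\}.
$$

Let $\mathcal T$ be the set of epoch starting times that exceed $16D$.

**Lemma 1 (Coupling over Epochs).** *Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}]\le16D+\sum_{t\in\mathcal T}\big(H(t)+Ce(t)\big).$$

*Proof.* Consider an epoch with $t\in\mathcal T$, and put $Z=Z(t)$ and $Z'=Z(\lfloor t/2\rfloor)$. Let $v\le w$ count the quota used and let $o$ count the overflows, so that $Z-Z'=Qv+o$.

There is an $x\ge w$ with $Ax\le b$, $Qx=Z\vee\delta$ and
$$r'x=f(b,Z\vee\delta)-h(w,Z)\ge f(b,Z)-h(w,Z).$$
The vector $x-v$ is feasible for budget $b-Av$ and demand $Z'+o+(\delta-Z)^+$. By (2),

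$$
f(b,Z)-r'v-f(b-Av,Z')\le h(w,Z)+\|o\|_1+\|(\delta-Z)^+\|_1. \tag{3}
$$

The left sides telescope to the regret, apart from the final periods. These number at most $16D$ and contribute at most $16D$. Since $b$ is independent of $Z$, we have $\mathbb E[h(w,Z)]\le H(t)$.

Let $U=Z-Z'$. Then $\delta_j-\mathbb EU_j\ge tp_j/4-1/2$, and $tp_j\ge16K_j$. Therefore

$$
o_j\le(U_j-\delta_j+K_j)^+\le(U_j-\mathbb EU_j-tp_j/8)^+ .
$$

Also $(\delta_j-Z_j)^+\le(m_j-Z_j-tp_j/8)^+$. Both $U_j$ and $Z_j$ have variance at most $m_j$ and fourth central moment at most $3m_j^2+m_j\le4m_j^2$. The inequality

$$
(|u|-a)^+\le\min\{|u|,\ u^2/(4a),\ u^4/a^3\}\qquad(a>0) \tag{4}
$$

bounds the expectation of the last two terms of (3) by $Ce(t)$. ∎

The same proof shows that additive errors in Step 1 enter the regret bound additively.

### 3.2 From Stable Solutions to Reservations

We now let the prophet violate the demand constraints at a price. For $z\in\mathbb R^n$, define

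$$
\mathcal X=\{x\ge0:Ax\le b\},\qquad \varphi(x,z)=r'x-2\|Qx-z\|_1,\qquad \varphi^*(z)=\max_{x\in\mathcal X}\varphi(x,z).
$$

The maximum exists because

$$
\varphi(x,z)\le2\|z\|_1-\|x\|_1. \tag{5}
$$

**Lemma 2.** *Let $\eta=\min_j tp_j/(16K_j)=\kappa t/(16D)$. For every $y\in\mathbb R^N$ there is a $w\in W$ such that, for all $z\in\mathbb R^n$ and all $x\in\mathcal X$ with $\|x-y\|_\infty\le\eta$,*

$$
h(w,z)\le\varphi^*(z)-\varphi(x,z)+5\|(m-tp/8-z)^+\|_1 .
$$

*Proof.* We may assume that some such $x$ exists. Put $\underline x=(y-\eta\mathbf 1)^+$. Every such $x$ satisfies $\underline x\le x\le\underline x+2\eta\mathbf 1$, so $A\underline x\le b$.

Let $\nu=(\delta-Q\underline x)^+$. Obtain $w$ from $\underline x$ type by type. If $\nu_j>0$, add $\nu_j$ to the rejection option. Otherwise, scale the coordinates in $I_j$ down until they sum to $\delta_j$. Then $w\in W$.

Suppose first that $z\ge m-tp/8$. Let $\hat x$ be $x$ with $\nu$ added to the rejection options. Then $\hat x\ge w$, so $h(w,Q\hat x)\le f(b,Q\hat x)-r'x$. Since $Q\underline x\ge Qx-tp/8$, we have $\nu\le(z-Qx)^+$, and hence $\|Q\hat x-z\|_1\le\|Qx-z\|_1$. As $h$ and $f$ are 1-Lipschitz in the demand,

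$$
h(w,z)\le f(b,z)-r'x+2\|Qx-z\|_1\le\varphi^*(z)-\varphi(x,z).
$$

For general $z$, apply this at $z\vee(m-tp/8)$ and use that $h(w,\cdot)-\varphi^*+\varphi(x,\cdot)$ is 5-Lipschitz. ∎

## 4. Stabilizing the Offline Solution

The following is our main technical result.

**Proposition 1 (Stabilization).** *Let $Y$ be Gaussian with mean $m$ and covariance $\Sigma\preceq\operatorname{diag}(m)$. For every $\eta>0$ there are $y\in\mathbb R^N$ and a continuous map $x:\mathbb R^n\to\mathcal X$ such that*

$$
\mathbb P\big[\|x(Y)-y\|_\infty>\eta\big]\le\tfrac14,\qquad
\mathbb E\big[\varphi^*(Y)-\varphi(x(Y),Y)\big]\le\frac{C\kappa t\log^3N}{\eta}.
$$

The proof penalizes the distance from $x$ to $y$ and bounds the Jacobian of the penalized solution in two ways. The LP structure bounds the sum of its singular values. The boundedness of rewards bounds the sum of their fourth powers, after averaging. Interpolating between the two controls the variance.

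If some budget is zero, we delete that resource and the options that use it. This leaves $\varphi^*$ unchanged and does not increase $\kappa$, $d$ or $N$. So we assume $b>0$ in this section.

### 4.1 Singular Values of Basic Matrices

**Lemma 3.** *Let $J$ be a convex combination of basic matrices, and put $\Gamma=e\kappa(1+\log n)$. Each column of $J$ has $\ell_\infty$ norm at most $\kappa$ and $\ell_2$ norm at most $\kappa\sqrt{2d+1}$. Moreover, for $a\in\mathbb R^N$ and $v\in\mathbb R^n$,*

$$
\|\operatorname{diag}(a)\,J\operatorname{diag}(v)\|_*\le\Gamma\|a\|_2\|v\|_2 .
$$

*Proof.* By convexity, we may assume that $J$ is basic and comes from a submatrix $M$.

Suppose $M$ has $k_1$ rows from $Q$ and $k_2\le d$ rows from $A$. The former have disjoint nonempty supports among $k_1+k_2$ columns, so at least $k_1-k_2$ of them have a single nonzero entry. Each of these, other than row $j$, forces a coordinate of $M^{-1}e_j$ to vanish. So each column of $J$ has at most $2d+1$ nonzero entries, which gives the first claims.

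Next, every $k\times k$ minor of $J$ is at most $\kappa^k$ in absolute value. Indeed, a nonzero minor contains a nonzero entry $(M^{-1})_{ij}$. Deleting row $j$ and column $i$ from $M$ leaves a nonsingular matrix $M_1$, whose inverse is the Schur complement of that entry in $M^{-1}$. Up to sign, the minor is $(M^{-1})_{ij}$ times a minor of order $k-1$ of the basic matrix of $M_1$. The claim follows by induction.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\operatorname{diag}(a)J\operatorname{diag}(v)$. By Cauchy–Binet, the $k$-th elementary symmetric polynomial in the $\sigma_i^2$ equals the sum of the squared $k\times k$ minors of this matrix. Thus

$$
\sigma_k^{2k}\le\kappa^{2k}\Big(\sum_{|R|=k}\prod_{i\in R}a_i^2\Big)\Big(\sum_{|R|=k}\prod_{j\in R}v_j^2\Big)\le\frac{(\kappa\|a\|_2\|v\|_2)^{2k}}{(k!)^2}.
$$

Since $k!\ge(k/e)^k$, we get $\sigma_k\le e\kappa\|a\|_2\|v\|_2/k$. Sum over $k\le n$. ∎

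### 4.2 The Penalized Problem

Let $q$ be the smallest odd integer with $q\ge\log N$. For $\tau>0$, define on $\{x>0,\ Ax<b\}$

$$
\varphi_\tau(x,z)=r'x-2\sum_j\sqrt{(Qx-z)_j^2+\tau^2}-\sum_i\frac\tau{x_i}-\sum_\ell\frac\tau{(b-Ax)_\ell}.
$$

As $\tau\downarrow0$, the function $\varphi_\tau$ increases to $\varphi$, and $\max_x\varphi_\tau(x,z)$ increases to $\varphi^*(z)$. For $\beta\ge0$ and $y\in\mathbb R^N$, let

$$
F_{\beta,y}(z)=\max_x\big\{\varphi_\tau(x,z)-\beta\|x-y\|_{2q}^{2q}\big\}. \tag{6}
$$

**Lemma 4.** *Problem (6) has a unique maximizer $x(z)$, which is smooth in $z$. Its Jacobian $J(z)$ is a convex combination of basic matrices. With $u=x(z)-y$ and $F=F_{\beta,y}$,*

$$
\|\nabla F\|_\infty\le2,\qquad 2\beta q^2\,J'\operatorname{diag}(u_i^{2q-2})\,J\ \preceq\ -\nabla^2F\ \preceq\ (2/\tau)I .
$$

*Proof.* The objective is strictly concave in $x$ and tends to $-\infty$ at the boundary and at infinity. Put

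$$
L=\begin{pmatrix}I_N\\A\\Q\end{pmatrix},\qquad E=\begin{pmatrix}0\\0\\I_n\end{pmatrix}.
$$

The negative Hessian of the objective in $(x,z)$ is the quadratic form $\|\Lambda^{1/2}(L\dot x-E\dot z)\|_2^2$, where $\Lambda$ is positive diagonal. The first $N$ diagonal entries satisfy
$$\Lambda_{ii}\ge2q(2q-1)\beta u_i^{2q-2}\ge2\beta q^2u_i^{2q-2},$$
and the last $n$ are at most $2/\tau$.

The implicit function theorem gives smoothness and $J=(L'\Lambda L)^{-1}L'\Lambda E$. The envelope theorem gives $\|\nabla F\|_\infty\le2$, and differentiating once more gives

$$
-\dot z'\nabla^2F\,\dot z=\|\Lambda^{1/2}(LJ-E)\dot z\|_2^2=\min_{\dot x}\|\Lambda^{1/2}(L\dot x-E\dot z)\|_2^2 .
$$

Keeping only the first $N$ rows proves the lower bound on $-\nabla^2F$. Taking $\dot x=0$ proves the upper bound.

Finally, we use the classical formula for weighted least squares [3], which follows from Cramer's rule and Cauchy–Binet:

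$$
(L'\Lambda L)^{-1}L'\Lambda E=\sum_R\omega_R\,L_R^{-1}E_R,\qquad \omega_R=\frac{\det(\Lambda_{RR})\det(L_R)^2}{\det(L'\Lambda L)}.
$$

Here $R$ ranges over the sets of $N$ rows with $L_R$ nonsingular, and the weights sum to one. The rows of $I_N$ in $R$ force the corresponding rows of $L_R^{-1}E_R$ to vanish. What remains of $L_R$ is a nonsingular submatrix of $\binom AQ$, possibly empty. Hence $L_R^{-1}E_R$ is basic. ∎

In particular, $x(\cdot)$ and $F$ are Lipschitz, so all the expectations below are finite.

### 4.3 Bounding the Fluctuations

Let $V(\beta)=\sup_y\mathbb E[F_{\beta,y}(Y)]$. For $\beta>0$, the expectation is finite and concave in $y$, and by (5) it tends to $-\infty$ as $\|y\|\to\infty$. So a maximizer $y$ exists. Fix one, and put

$$
u=x(Y)-y,\qquad S(\beta)=\mathbb E\|u\|_{2q}^{2q}.
$$

**Lemma 5.** *For every $\beta>0$, we have $S(\beta)^{1+1/(2q)}\le25\,\Gamma qt/\beta$.*

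*Proof.* Write $S=S(\beta)$ and $Y=m+\Sigma^{1/2}G$, with $G$ standard Gaussian. We regard $\Phi=(u_i^q)_{i\le N}$ and $\tilde F=F_{\beta,y}(Y)$ as functions of $G$.

*Step 1: moments are controlled by variances.* With the map $x(\cdot)$ held fixed, $y$ minimizes $\mathbb E\|x(Y)-y\|_{2q}^{2q}$. Hence $\mathbb E[u_i^{2q-1}]=0$.

Let $\alpha,\gamma$ be the positive and negative parts of $u_i$, named so that $\mathbb P[\alpha>0]\le1/2$. Since $q$ is odd and $\alpha\gamma=0$,
$$\operatorname{Var}\Phi_i\ge\operatorname{Var}\alpha^q+\operatorname{Var}\gamma^q.$$
Cauchy–Schwarz gives $\mathbb E\alpha^{2q}\le2\operatorname{Var}\alpha^q$. Also,
$$\|\gamma\|_{L^q}\le\|\gamma\|_{L^{2q-1}}=\|\alpha\|_{L^{2q-1}}\le\|\alpha\|_{L^{2q}},$$
so $(\mathbb E\gamma^q)^2\le\mathbb E\alpha^{2q}$. It follows that $\mathbb Eu_i^{2q}\le2\mathbb E\alpha^{2q}+\operatorname{Var}\gamma^q\le4\operatorname{Var}\Phi_i$.

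For $s\in(0,1)$, write $G=\sqrt s\,G_1+\sqrt{1-s}\,G_2$ with independent standard Gaussians $G_1,G_2$. Let $M_s=\mathbb E[\nabla\Phi(G)\mid G_1]$, an $N\times n$ matrix. Then

$$
\frac S4\le\sum_i\operatorname{Var}\Phi_i=\int_0^1\mathbb E\|M_s\|_F^2\,ds. \tag{7}
$$

The equality is the standard Gaussian variance identity. On its right side, a Hermite component of degree $k\ge1$ has weight $\int_0^1ks^{k-1}ds=1$.

*Step 2: the sum of the singular values.* We have $\nabla\Phi=\operatorname{diag}(qu_i^{q-1})\,J\,\Sigma^{1/2}$, and $\operatorname{diag}(m)^{-1/2}\Sigma^{1/2}$ is a contraction. Apply Lemma 3 with $v_j=\sqrt{m_j}$, together with the inequalities of Jensen and Hölder:

$$
\mathbb E\|M_s\|_*^2\le\Gamma^2q^2t\ \mathbb E\sum_iu_i^{2q-2}\le\Gamma^2q^2t\,N^{1/q}S^{1-1/q}\le e\,\Gamma^2q^2t\,S^{1-1/q}. \tag{8}
$$

*Step 3: the sum of their fourth powers.* Lemma 4 gives $2\beta(\nabla\Phi)'\nabla\Phi\preceq-\nabla^2\tilde F$. By Jensen's inequality and Gaussian integration by parts in $G_2$,

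$$
0\preceq2\beta M_s'M_s\preceq-\mathbb E[\nabla^2\tilde F\mid G_1]=-\frac{\mathbb E[\nabla\tilde F\,G_2'\mid G_1]}{\sqrt{1-s}}.
$$

Lemma 4 also gives $\|\nabla\tilde F\|_2^2\le4\sum_jm_j=4t$. The coordinates of $G_2$ are orthonormal in $L^2$, so Bessel's inequality yields $\|\mathbb E[\nabla\tilde F\,G_2'\mid G_1]\|_F^2\le4t$. The Frobenius norm is monotone on positive semidefinite matrices. Hence

$$
\sum_k\sigma_k(M_s)^4=\|M_s'M_s\|_F^2\le\frac t{\beta^2(1-s)}. \tag{9}
$$

*Step 4: interpolation.* By Hölder's inequality, $\sum\sigma_k^2\le(\sum\sigma_k)^{2/3}(\sum\sigma_k^4)^{1/3}$. Combining (7)–(9) with Jensen's inequality and $\int_0^1(1-s)^{-1/3}ds=3/2$, we obtain

$$
\frac S4\le\frac32\Big(\frac{e\,\Gamma^2q^2t^2\,S^{1-1/q}}{\beta^2}\Big)^{1/3}.
$$

Thus $S^{2+1/q}\le216e\,(\Gamma qt/\beta)^2$, and $216e<25^2$. ∎

*Proof of Proposition 1.* The function $V$ is a supremum of affine functions of $\beta$, indexed by the pairs $(x(\cdot),y)$. So it is convex, and $-S(\beta)$ is a subgradient at each $\beta>0$. It is continuous at zero, because $V\le V(0)$ and the maximizer for $\beta=0$ has finite moments.

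Put $\Theta=25\Gamma qt$, $\rho=\eta/2$ and $\beta=\Theta/\rho^{2q+1}$. Lemma 5 gives $S(\beta)\le\rho^{2q}$ and

$$
V(0)-V(\beta)\le\int_0^\beta(\Theta/a)^{2q/(2q+1)}\,da=\frac{(2q+1)\Theta}{\rho}.
$$

Take the pair $(x(\cdot),y)$ that attains $V(\beta)$. Markov's inequality gives $\mathbb P[\|u\|_\infty>\eta]\le4^{-q}\le1/4$. Moreover, $\mathbb E[\varphi(x(Y),Y)]\ge V(\beta)$.

By monotone convergence, we may choose $\tau$ at the outset so that $V(0)\ge\mathbb E[\varphi^*(Y)]-\Theta/\rho$. The expected loss is then at most $(2q+2)\Theta/\rho\le C\kappa t\log^3N/\eta$. ∎

## 5. Regret Guarantees for Online Allocation

**Theorem 2.** *Under the arrival model of Section 2.2, for every horizon and all budgets, the Reservation Selector satisfies*

$$
\mathbb E[\mathrm{Reg}]\le C\,r_{\max}\,\kappa\,\max_j\frac{K_j}{p_j}\ \log^4N .
$$

*For Online Packing with multinomial arrivals, it satisfies*

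$$
\mathbb E[\mathrm{Reg}]\le C\,r_{\max}\,\frac{\kappa}{p_{\min}}\,\min\{d,\ \log^4(2n)\}.
$$

Up to the universal constant, the second bound is never larger than (1).

**Corollary 1.** *For Online Matching with arbitrary edge rewards and type degrees at most $K$, the expected regret is $O\big(r_{\max}K\,p_{\min}^{-1}\log^4(2nK)\big)$.*

To use Proposition 1, we compare the arrivals with a Gaussian vector. The next lemma is proved in Appendix B.

**Lemma 6.** *Let $Y$ be Gaussian with the mean and covariance of $Z(t)$. If $g$ is 1-Lipschitz for $\|\cdot\|_1$, then $|\mathbb Eg(Z(t))-\mathbb Eg(Y)|\le Cn\log(2t)$.*

**Lemma 7 (Cost of an Epoch).** *Let $t^*=C_0D^2\min\{d,\log N\}$, where $C_0$ is a sufficiently large universal constant. For $t>16D$:*

- (a) $H(t)\le\sqrt{nt}$.
- (b) *If $t\le t^*$, then* $H(t)\le CD\log^3N$.
- (c) *If $t>t^*$, then* $H(t)\le C\sqrt t\,e^{-ct/D^2}$.
- (d) *For Online Packing with multinomial arrivals,* $H(t)\le C\big(\sqrt{dt}+e(t)\big)$.

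*Proof.* Fix $b$, write $Z=Z(t)$, and take $\eta$ as in Lemma 2 and $Y$ as in Lemma 6. By independence, $\operatorname{Cov}Z\preceq\operatorname{diag}(m)$.

For each $w$, both $h(w,Z)$ and $h(w,Y)$ have variance at most $t$, by the Efron–Stein and Gaussian Poincaré inequalities respectively. We will use the implication

$$
\operatorname{Var}X\le t,\quad\mathbb P[X>a]\le\pi\le\tfrac12\quad\Longrightarrow\quad\mathbb EX\le a+\sqrt{2\pi t}. \tag{10}
$$

It holds because $\xi=(X-a)^+$ satisfies $(\mathbb E\xi)^2\le\pi\,\mathbb E\xi^2\le\pi\big(t+(\mathbb E\xi)^2\big)$.

(a) Take an optimal solution for $f(b,m)$, and scale its coordinates in $I_j$ by $\delta_j/m_j$. The resulting reservation has $h(w,m)=0$. So $\mathbb Eh(w,Z)\le\mathbb E\|Z-m\|_1\le\sqrt{nt}$.

(b) Take $x(\cdot)$ and $y$ from Proposition 1, and $w$ from Lemma 2. Let

$$
\Xi=\varphi^*(Y)-\varphi(x(Y),Y)+5\|(m-tp/8-Y)^+\|_1\ge0 .
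$$

By Proposition 1 and (4),
$$\mathbb E\Xi\le CD\log^3N+10\sum_j\frac{m_j}{tp_j}\le CD\log^3N.$$
With probability at least $1/2$, both $\|x(Y)-y\|_\infty\le\eta$ and $\Xi\le4\mathbb E\Xi$ hold. On that event $h(w,Y)\le4\mathbb E\Xi$. Now (10) and Lemma 6 give

$$
\mathbb Eh(w,Z)\le CD\log^3N+\sqrt t+Cn\log(2t).
$$

Here $\sqrt t\le CD\sqrt{\log N}$. Also $t\le CD^3$, and
$$n\log(2D)=n\log(2n)+n\log(D/n)\le CD\log N.$$

(c) Let $x(\cdot)$ be the maximizer in (6) with $\beta=0$. Given $\zeta>0$, choose $\tau$ so that $\varphi^*(z)-\varphi(x(z),z)\le\zeta$ at each of the finitely many values $z$ of $Z$. Put $\xi=(x(Z),Z)$ and $R=\|\xi-\mathbb E\xi\|_\infty$.

By Lemmas 3 and 4, changing one arrival moves $\xi$ by at most $2\kappa$ in $\ell_\infty$ and by at most $C\kappa\sqrt d$ in $\ell_2$. McDiarmid's inequality and a union bound give $\mathbb ER\le C\kappa\sqrt{t\log N}$. Efron–Stein, summed over the coordinates, gives $\mathbb ER\le C\kappa\sqrt{td}$.

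For $t>t^*$ we therefore have $\mathbb ER\le\eta/2$. McDiarmid's inequality for $R$ yields

$$
\mathbb P[R>\eta]\le e^{-\eta^2/(8\kappa^2t)}=e^{-t/(2048D^2)}\le\tfrac12 .
$$

Apply Lemma 2 with $y=\mathbb E[x(Z)]$. If $R\le\eta$, then $Z\ge m-tp/8$, and so $h(w,Z)\le\zeta$. Use (10) and let $\zeta\downarrow0$.

(d) Write $r_j,A_j$ for the data of the accept option of type $j$. By duality,
$$f(b,z)=\min_{\lambda\ge0}\Big\{\lambda'b+\sum_jz_j(r_j-\lambda'A_j)^+\Big\}.$$
So, for every budget, $f$ is 1-Lipschitz in $z$ for the seminorm

$$
[v]=\sup_{\lambda\ge0}\Big|\sum_jv_j(r_j-\lambda'A_j)^+\Big|\le\|v\|_1 .
$$

The reservation from (a) then has $h(w,Z)\le2[Z-m]+2\|(\delta-Z)^+\|_1$. The last term has mean at most $Ce(t)$, as in Lemma 1.

For the first term, write $(r_j-\lambda'A_j)^+=\int_0^1\mathbf 1\{r_j-\lambda'A_j>s\}\,ds$. As $(\lambda,s)$ varies, these sets of types form a class of VC dimension at most $d+2$. For $t$ i.i.d. samples and a class of VC dimension $v$, the expected largest deviation of a count from its mean is at most $C\sqrt{vt}$ [5, Chapter 13]. Thus the seminorm $[Z-m]$ has mean at most $C\sqrt{dt}$. ∎

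*Proof of Theorem 2.* We sum the terms of Lemma 1. Successive times in $\mathcal T$ differ by a factor of at least two.

Since $e(t)\le\min\{\sqrt{nt},D,D^3/t\}$, we have $\sum_{t\in\mathcal T}e(t)\le CD\log N$. For $H$, we split $\mathcal T$ into three ranges and use Lemma 7.

- The times $t\le D^2/n$ contribute at most $CD$, by (a).
- There are at most $C\log N$ times in $(D^2/n,t^*]$, and each contributes at most $CD\log^3N$, by (b).
- The times $t>t^*$ contribute at most $CD$, by (c).

This proves the first bound.

For multinomial packing, $N=2n$ and $D=2\kappa/p_{\min}$. Now $e(t)\le\sum_j1/(tp_j)\le nD/t$, so $\sum_{t\in\mathcal T}e(t)\le n\le D$. Using (d) up to $t^*$ and (c) beyond it gives $\mathbb E[\mathrm{Reg}]\le C\sqrt{dt^*}+CD\le CdD$. ∎

## 6. Lower Bounds

The product $\kappa\max_jK_j/p_j$ in Theorem 2 cannot be reduced.

**Theorem 3.** *There are universal constants $c,\varepsilon_0>0$ with the following property. For all integers $k,K\ge1$ and all $\varepsilon\in(0,\varepsilon_0]$, there is a multinomial instance with*
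$$r_{\max}=1,\qquad\kappa=k,\qquad\max_jK_j/p_j=(K+1)/\varepsilon$$
*on which every online policy has $\mathbb E[\mathrm{Reg}]\ge cD$. It is a packing instance if $K=1$ and a matching instance if $k=1$.*

*Proof.* Let $\varepsilon_0\le1/4$, and put $\sigma=\lceil k/\varepsilon\rceil$, $T=4K\sigma^2$ and $\mu=2\sigma^2+1000\sigma$. There are $K$ resources, each with budget $k\mu$, and the following types.

- For each $\ell\le K$, a *regular* type has probability $1/(2K)$ and pays $1$ for $k$ units of resource $\ell$.
- A *flexible* type, labelled $0$, has probability $\varepsilon$ and pays $1/(2k)$ for one unit of any resource.
- A null type has the remaining probability and can only be rejected.

Multiply the rows of $Q$ for regular types by $k$, and divide the columns of those types by $k$. This turns $\binom AQ$ into a bipartite incidence matrix with some unit columns added, which is totally unimodular. So $\kappa\le k$. The submatrix $\left(\begin{smallmatrix}k&1\\1&0\end{smallmatrix}\right)$ shows equality.

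Fix a policy and write $Z=Z(T)$. In the first half of the horizon, let $U_\ell$ count the regular arrivals of type $\ell$, let $L_\ell$ count the flexible arrivals assigned to resource $\ell$, and let $R$ count the flexible arrivals rejected. Then

$$
\nu:=\mathbb E\Big[R+\sum_\ell L_\ell\Big]=2\varepsilon K\sigma^2\ge2kK\sigma .
$$

*Accepting is costly.* The prophet can serve $\min\{Z_\ell,\mu\}$ regular requests on each resource and keep as many of the policy's flexible assignments as still fit. Each excess flexible unit earned the policy $1/(2k)$ and cost it at least $1/k$ in regular reward. Thus

$$
2k\,\mathrm{Reg}\ge\sum_\ell\big(L_\ell-k(\mu-Z_\ell)^+\big)^+ .
$$

The second-half count of type $\ell$ is independent of the first half. It has mean $\sigma^2$ and variance in $[\sigma^2/2,\sigma^2]$. By Berry–Esseen, for small enough $\varepsilon_0$ it exceeds $\sigma^2+1001\sigma$ with probability at least a universal $c_0>0$.

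In that event $(\mu-Z_\ell)^+\le(\sigma^2-U_\ell-\sigma)^+$. By (4), the right side has mean at most $\sigma/4$. Hence

$$
2k\,\mathbb E[\mathrm{Reg}]\ge c_0\Big(\sum_\ell\mathbb EL_\ell-\frac\nu8\Big). \tag{11}
$$

*Rejecting is costly.* Let $\mathcal E$ be the event that $Z_0\le500kK\sigma$ and $\sum_{\ell=1}^KZ_\ell\le2K\sigma^2+500K\sigma$. By the inequalities of Markov and Chebyshev,
$$\mathbb P[\mathcal E^c]\le\frac8{500}+\frac1{500^2}\le\frac1{32}.$$

On $\mathcal E$, the prophet can serve $\min\{Z_\ell,\mu\}$ regular requests of each type and every flexible request. So $2k\,\mathrm{Reg}\ge R$ there. Since $\mathbb ER^2\le\nu+\nu^2\le2\nu^2$, Cauchy–Schwarz gives

$$
2k\,\mathbb E[\mathrm{Reg}]\ge\mathbb ER-\frac\nu4. \tag{12}
$$

Divide (11) by $c_0$ and add (12). This gives $(4k/c_0)\,\mathbb E[\mathrm{Reg}]\ge\nu/2\ge k^2K/\varepsilon$, so $\mathbb E[\mathrm{Reg}]\ge c_0D/8$. ∎

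**Remark 1.** Take $\varepsilon=1/n$, with $n$ a large multiple of $2K$. Splitting the regular and null types into identical copies makes all $n$ types equally likely, and leaves $\kappa$ unchanged. So for uniform arrivals, the optimal worst-case regret is $\tilde\Theta(\kappa n)$ for packing and $\tilde\Theta(Kn)$ for matching with degree $K$.

A better analysis of the policy in [14] could not have given Theorem 2. The proof of the following is in Appendix A.2.

**Proposition 2.** *For all large $n$, there is a packing instance with $n$ equally likely types and $\kappa=r_{\max}=1$ on which the Fluid Bayes Selector has expected regret $\Omega(n^2)$.*

## 7. Conclusions

Up to logarithms, the worst-case regret in Online Allocation is the LP sensitivity times the largest ratio of a type's number of options to its arrival probability. For fixed values of these quantities, adding types or resources has only a polylogarithmic effect. The reason is that the prophet has nearly optimal solutions that fluctuate little, even when the exact optimum fluctuates a great deal.

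Two questions remain open. We do not know the correct power of $\log N$. Our proof also uses independence between periods, so it does not improve the guarantees of [14] for correlated arrivals.

## Appendix A. The Fluid Bayes Selector

### A.1 Comparison of the Sensitivity Constants

Here $A$ denotes the $d\times n$ matrix of accept columns. The constant $\kappa'$ used in (1) depends only on $A$. For every $b$ and $r$, it bounds the $\ell_\infty$ movement of optimal solutions of $\max\{r'x:Ax\le b,\ 0\le x\le z\}$ by $\kappa'$ times the $\ell_1$ change in $z$. We show that $\kappa\le\kappa'$.

Eliminate the rows of $Q$ from a system $Mv=e_k$ in Definition 1. This shows that each nonzero entry of a basic matrix has absolute value $1$ or $|(A_{RF}^{-1}A_{Rk})_j|$. Here $A_{RF}$ is a nonsingular square block and $k\notin F$.

Given such $R,F,k$, with $R=F=\emptyset$ allowed, let $x^0$ be the indicator vector of $F\cup\{k\}$. Set $z_k=1$, $z_j=2$ on $F$, and $z_j=0$ elsewhere. Set $b_R=A_Rx^0$, make the other budgets large, and take $r=A_R'\mathbf 1+e_k$.

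The objective is at most $\mathbf 1'b_R+z_k$, with equality only if $A_Rx=b_R$ and $x_k=z_k$. So $x^0$ is the unique optimum. Under a small change of $z_k$, the unique optimum moves at rate $1$ in coordinate $k$ and at rate $-A_{RF}^{-1}A_{Rk}$ on $F$. All these rates are therefore at most $\kappa'$ in absolute value. ∎

### A.2 Proof of Proposition 2

Let $\mu=\lfloor n^2/100\rfloor$ and $T=n\mu$. Type $j<n$ pays $1$ for one unit each of resources $j$ and $n$. Type $n$ pays $1/2$ for one unit of resource $n$. The budgets are $B_j=\mu$ for $j<n$ and $B_n=(n-1)\mu$. The rows of $A$ form a laminar family, so $A$ is totally unimodular and $\kappa=1$.

At time $t$, the Fluid Bayes Selector solves the LP with demand $t/n$ for every type. It accepts a feasible type $j$ exactly when the solution has $X_j\ge t/(2n)$.

Let $U(s)$ count the first $s$ arrivals, and put $\Delta(s)=\sum_j|U_j(s)-s/n|$. We claim that, as long as $s\le T/2$ and $\Delta$ has stayed below $\mu/4$, the policy accepts exactly the types $j<n$.

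By induction, $b_j=\mu-U_j(s)$ for $j<n$ and $b_n=\sum_{j<n}b_j$. Also $t/n=\mu-s/n\ge\mu/2$. The unique fluid solution therefore satisfies

$$
X_j=\min\{b_j,t/n\}>\frac tn-\frac\mu4\ge\frac t{2n}\quad(j<n),\qquad X_n\le\sum_{j<n}\Big(b_j-\frac tn\Big)^+<\frac\mu4\le\frac t{2n}.
$$

The budgets are positive integers, so acceptance is feasible. This proves the claim.

Let $s_0=\lfloor\mu^2/(1024n)\rfloor\le T/2$. Doob's inequality for the submartingale $\Delta$ gives

$$
\mathbb P\Big[\max_{s\le s_0}\Delta(s)\ge\mu/4\Big]\le\frac{4\sqrt{ns_0}}{\mu}\le\frac18 .
$$

So, with probability at least $7/8-o(1)$, the policy rejects at least $s_0/(2n)=\Omega(n^2)$ arrivals of type $n$.

After serving $\min\{Z_j,\mu\}$ requests of each type $j<n$, the prophet has $\sum_{j<n}(\mu-Z_j)^+$ units of resource $n$ left. By the central limit theorem, for large $n$ this has mean at least $(n-1)\sqrt\mu/3\ge3\mu$. By Efron–Stein its variance is at most $T=o(\mu^2)$. With probability $1-o(1)$, it is thus at least $2\mu$, while $Z_n\le2\mu$.

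In that event the prophet also serves every arrival of type $n$. No policy can serve more than $\min\{Z_j,\mu\}$ requests of a type $j<n$, so each rejection of type $n$ costs $1/2$. ∎

## Appendix B. Proof of Lemma 6

We use Lindeberg's replacement method. Let $\xi_s=e_{\theta^s}-\mathbb Ee_{\theta^s}$, so that $\|\xi_s\|_2\le\|\xi_s\|_1\le2$ and $\Sigma_s=\operatorname{Cov}\xi_s\preceq I$. Take independent Gaussians $\gamma_s\sim\mathcal N(0,\Sigma_s)$ and $\gamma_0\sim\mathcal N(0,I)$.

Adding $\gamma_0$ to $Z(t)$ and to $Y$ changes each expectation by at most $n$. We then replace $\xi_s$ by $\gamma_s$ for $s=1,\dots,t$ in turn.

At step $s$, the rest of the sum contains an independent Gaussian with covariance $P_s=I+\sum_{k<s}\Sigma_k$. Let $g_s$ be the convolution of $g$ with its density, and put $|v|_s^2=v'P_s^{-1}v\le\|v\|_2^2$. Placing one derivative on $g$ and the others on the density gives

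$$
|\partial_{v_0}\partial_{v_1}\cdots\partial_{v_k}g_s|\le C\|v_0\|_1\prod_{i=1}^k|v_i|_s\qquad(k=2,3). \tag{13}
$$

Let $\mathcal L=\frac12\operatorname{tr}(\Sigma_s\nabla^2)=\frac12\mathbb E\,\partial_{\xi_s}^2$ and $a_s=\mathbb E|\xi_s|_s^2=\operatorname{tr}(P_s^{-1}\Sigma_s)$. Taylor's theorem and (13) give, for every $z$,

$$
|\mathbb Eg_s(z+\xi_s)-g_s(z)-\mathcal Lg_s(z)|\le Ca_s .
$$

We also have $\mathcal L^2=\frac14\mathbb E\,\partial_{\xi_s}^2\partial_{\tilde\xi_s}^2$, where $\tilde\xi_s$ is an independent copy of $\xi_s$. The heat equation and (13) then give

$$
|\mathbb Eg_s(z+\gamma_s)-g_s(z)-\mathcal Lg_s(z)|\le\tfrac12\sup|\mathcal L^2g_s|\le Ca_s .
$$

So step $s$ changes the expectation by at most $Ca_s$.

The eigenvalues of $P_s^{-1/2}\Sigma_sP_s^{-1/2}$ lie in $[0,1]$, where $\lambda\le2\log(1+\lambda)$. Hence

$$
\sum_{s=1}^ta_s\le2\sum_{s=1}^t\log\frac{\det P_{s+1}}{\det P_s}=2\log\det P_{t+1}\le2n\log(1+t).\qquad∎
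$$
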